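# The price of overfitting in bandit task selection

Claude

*Autonomous unpublished manuscript*

## Abstract

To set up a brain-controlled button, a budget of $N$ trials is divided among $K$ motor tasks, and the trials spent on a task that is not the easiest to classify are wasted. Fruitet, Carpentier, Munos and Clerc bounded the waste on a task with accuracy gap $\Delta$ by $O(d\log(NK)/\Delta^2)$, where $d$ is the VC dimension of the classifiers. We determine the optimal expected waste up to an additive $O(\log\log N)$, for independent samples, a fixed instance and $N\to\infty$. Optimality is among strategies whose waste is polylogarithmic on all instances. The task must satisfy a regularity condition, which holds in their model whenever the optimal accuracies lie strictly between 0 and 1. In that model, the optimal waste is the Lai–Robbins term plus a term proportional to the expected overfitting of the training accuracy. For linear classifiers and two equally likely Gaussian classes with distinct means and a common covariance, this second term has exact order $(\log N)^{1/3}$. Our algorithm and lower bound also cover sessions in which every trial yields an idle sample shared by all tasks. The leading constant is then smaller, by a factor that can be arbitrarily large.

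## 1 Introduction

A brain-controlled button is triggered when a classifier recognizes, in the user's EEG, that a certain movement is being imagined. The movement that is easiest to tell from rest depends on the user. One training session must therefore serve both to find this movement and to collect examples of it.

Fruitet, Carpentier, Munos and Clerc [1] treated this as a bandit problem whose arms are classification tasks. Their algorithm, *UCB-classif*, adapts the UCB rule of [2]. Their Theorem 1 states that, with probability at least $1-1/N$, the number of trials given to the best task satisfies

$$T_N^*\ \ge\ N-\sum_{k:\,\Delta_k>0}\frac{8a\log(8NK)}{\Delta_k^2},\qquad a\ge 5(d+1),\tag{1}$$

where $\Delta_k$ is the accuracy gap of task $k$.

Bandit theory points to two improvements. First, the complexity of the class should add to $\log N$ rather than multiply it, as it does in the bandit procedure for model selection of [3]. Second, the coefficient of $\log N$ should be an inverse Kullback–Leibler divergence [4, 5, 6]; see [7] for recent results on general reward classes. For ordinary bounded rewards, this first term is known to describe the optimal number of pulls up to $O(\log\log N)$ [8, 9, 10].

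We show that this last fact fails for classification tasks, and we identify the missing term. To discard a task, one must rule out every classifier for it, including those that happen to fit the recorded data too well. This has a cost for every strategy that is efficient on all instances, whether or not it ever computes a training accuracy.

The closest precedent we know is in sequential testing of finitely many hypotheses. There, a square-root second term appears when several wrong hypotheses are equally close to the truth [11, 12]. In our problem there are infinitely many competing classifiers, and a polynomial second term appears even when the best one is unique. The exponent $1/3$ comes from the cube-root scaling of Kim and Pollard [13].

**Contributions** We assume independent samples and a class of finite VC dimension.

- We give an algorithm, *LC-classif*, and compute its expected waste on each regular task up to $O(\log\log N)$. It also satisfies a bound like (1) on all instances, with $d+\log(NK)$ in place of $d\log(NK)$.
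- We prove that no polylogarithmic strategy, run on the same data, saves more than $O(\log\log N)$ expected trials on a regular task. The order of this guarantee cannot be improved.
- In the model of [1], we express the second term through the expected overfitting. It can have order $(\log N)^\zeta$ for any $\zeta\in(0,1/2]$.
- The experiment of [1] records an idle period between any two trials, which (1) does not exploit. Our results cover this protocol. In an example, the coefficient of $\log N$ drops from order $\Delta^{-2}$ to order $\Delta^{-1}$.

Section 2 describes the model. Section 3 defines regular tasks and polylogarithmic strategies, and gives the algorithm and the main theorem. Section 4 evaluates the two terms of the expansion. All proofs are in the Appendices.

## 2 Model and protocol

### 2.1 The training session

There are $K\ge2$ tasks and $N\ge3$ rounds. An *instance* is a tuple $(P_0,\dots,P_K)$ of distributions on a common space. Each $P_j$ generates an i.i.d. stream $X_{j,1},X_{j,2},\dots$, and the streams are independent.

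In each round, a possibly randomized strategy presents a task $k\in\{1,\dots,K\}$. The $n$-th presentation of task $k$ reveals $X_{k,n}$. Round $t$ also reveals the idle sample $X_{0,t}$. We write $T_{k,t}$ for the number of presentations of $k$ in the first $t$ rounds.

Classifiers are represented by a class $\mathcal A$ of measurable sets with VC dimension at most $d$, where $d\ge 1$. To avoid measurability questions, $\mathcal A$ is countable. For linear classifiers one may take rational coefficients: every linear classifier is a pointwise limit of these, so no optimal true or empirical accuracy changes.

### 2.2 Evaluation of performances

For a known $\gamma\in\{0,1\}$, define the scores and gaps

$$r_k=\sup_{A\in\mathcal A}\big[P_k(A)-\gamma P_0(A)\big],\qquad r^*=\max_k r_k,\qquad \Delta_k=r^*-r_k .$$

The two values of $\gamma$ correspond to two models.

- **Labelled model ($\gamma=0$).** This is the i.i.d. setting of Theorem 1 of [1]. Each $P_k$ is a distribution of labelled examples, and a classifier $h$ is represented by $A=\{(x,y):h(x)=y\}$. Then $r_k$ is the optimal accuracy on task $k$, and $P_0$ plays no role.
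- **Shared-idle model ($\gamma=1$).** Here $P_k$ and $P_0$ are the feature distributions during task $k$ and at rest, and $A$ is the region where the button fires. The optimal balanced accuracy on task $k$ is $(1+r_k)/2$.

Let $\hat P_{j,n}$ be the empirical measure of the first $n$ samples of stream $j$, and let $D_{j,n}=\sup_A|\hat P_{j,n}(A)-P_j(A)|$. Chaining and the bounded differences inequality [14] give an absolute constant $C_0$ such that, for all $x>0$,

$$\mathbb P\Big(D_{j,n}>C_0\sqrt{d/n}+\sqrt{x/(2n)}\Big)\le e^{-x}.\tag{2}$$

In particular, $\mathbb E D_{j,n}^2=O(1/n)$.

## 3 A bandit algorithm with an optimal second term

### 3.1 Modeling the cost of discarding a task

A strategy that always presents task 1 is perfect on some instances, so a lower bound has to exclude such strategies. Let $T_N^*$ be the number of rounds spent on best tasks, and let $\Delta_{\min}$ be the smallest positive gap.

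We call a strategy, which may depend on $N$, **polylogarithmic** if there is $b\ge1$ such that

$$\mathbb E[N-T_N^*]\le b\,\big(1+\log N/\Delta_{\min}\big)^b$$

for all $N$ and all instances with a unique best task. Any strategy with a guarantee such as (1) qualifies. This requirement is weaker than the uniform super-fast convergence used for second-order lower bounds in [9].

Write $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. Set $\mathrm{kl}_+(p,q)=\mathrm{kl}(p,q)\mathbf 1\{p<q\}$ for $0<q<1$, and $\mathrm{kl}_+(p,q)=\infty$ for $q\ge1$.

A suboptimal task $k$ would reach the score $r^*$ if some set $A$ had probability

$$q_A=r^*+\gamma P_0(A)$$

under that task. Define

$$\kappa_k=\inf_A\mathrm{kl}_+\big(P_k(A),q_A\big),\qquad Z_{k,n}=n\inf_A\mathrm{kl}_+\big(\hat P_{k,n}(A),q_A\big),\qquad \Omega_k(n)=n\kappa_k-\mathbb E Z_{k,n}.$$

The statistic $Z_{k,n}$ measures the evidence against task $k$ after $n$ samples. It grows at the Lai–Robbins rate $\kappa_k$, and $\Omega_k(n)$ is its expected shortfall. Since $q_A\ge P_k(A)+\Delta_k$, Pinsker's inequality gives $\kappa_k\ge2\Delta_k^2$.

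We call a suboptimal task **regular** if $\kappa_k<\infty$ and, for some $\eta>0$,

$$\mathrm{kl}_+\big(P_k(A),q_A\big)\le\kappa_k+\eta\quad\Longrightarrow\quad P_k(A)\ge\eta .$$

A sufficient condition is

$$\kappa_k<\log\frac1{1-r^*}.\tag{3}$$

Indeed, (3) forces $0<r^*<1$, and then $\mathrm{kl}_+(p,q_A)\ge\mathrm{kl}_+(p,r^*)\to\log\frac1{1-r^*}$ as $p\to0$. In the labelled model, every task with $0<r_k<r^*<1$ has $\kappa_k=\mathrm{kl}(r_k,r^*)$ and satisfies (3).

### 3.2 The LC-classif algorithm

The algorithm compares an empirical *leader* with an optimistic *challenger*. This comparison goes back to Lai and Robbins [4], and the confidence bound is that of KL-UCB [6]. Put

$$m=\big\lceil\sqrt{\log N}\big\rceil,\qquad f(n)=\log(4KNn^2),\qquad w(n)=C_0\sqrt{\frac dn}+\sqrt{\frac{f(n)}{2n}},$$

and let $u(p,x)=\max\{q\in[p,1]:\mathrm{kl}(p,q)\le x\}$.

> **The *LC-classif* algorithm**
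>
> Present each task $m$ times, stopping if the budget runs out.
>
> **for** $t=Km,\dots,N-1$, writing $T_k=T_{k,t}$, **do**
>
> 1. For each task $k$, compute
> $$\hat r_k=\sup_A\big[\hat P_{k,T_k}(A)-\gamma\hat P_{0,t}(A)\big],\qquad B_k=\sup_A\Big[u\Big(\hat P_{k,T_k}(A),\frac{f(T_k)}{T_k}\Big)-\gamma\hat P_{0,t}(A)\Big].$$
> 2. Choose a leader $i\in\arg\max_k\hat r_k$ and a challenger $j\in\arg\max_kB_k$.
> 3. If $B_j>\hat r_i+w(T_i)+2\gamma w(t)$, present $j$. Otherwise present $i$.
>
> **end for**

Table 1: Pseudo-code of *LC-classif*.

The margin in step 3 covers the uncertainty about the leader and the idle distribution. As a result, once the leader is correct, a task is explored only if it would remain plausible with $r^*$ and $P_0$ known exactly.

We first record a finite-budget guarantee of the same type as (1). Its additive form is analogous to the bound in [3].

**Theorem 1** *On every instance, with probability at least $1-1/N$, LC-classif satisfies, for all suboptimal $k$,*

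$$T_{k,N}\le\max\Big\{m,\ 1+(2+4\gamma)^2\,\frac{2C_0^2d+\log(4KN^3)}{\Delta_k^2}\Big\}.$$

*In particular, LC-classif is polylogarithmic.*

Our main result is the following.

**Theorem 2** *Fix an instance of either model and a regular suboptimal task $k$. Then $\Omega_k(n)=O(\sqrt n)$. Define*

$$n_k^\star(N)=\frac{\log N+\Omega_k\big(\lceil(\log N)/\kappa_k\rceil\big)}{\kappa_k}.$$

*Let $T_{k,N}$ be the count of LC-classif, and let $T'_{k,N}$ be the count of any polylogarithmic strategy run on the same streams. As $N\to\infty$:*

*(a) $\mathbb E T_{k,N}=n_k^\star(N)+O(\log\log N)$.*

*(b) $\mathbb E\,(T_{k,N}-T'_{k,N})^+=O(\log\log N)$. In particular, $\mathbb E T'_{k,N}\ge n_k^\star(N)-O(\log\log N)$.*

*(c) There is a further polylogarithmic strategy, with count $T''_{k,N}$, such that $\mathbb E\,(T'_{k,N}-T''_{k,N})^+\ge\log\log N$ for all large $N$. Thus no polylogarithmic strategy has the guarantee (b) with $o(\log\log N)$.*

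*The implied constants depend on the instance and on $\mathcal A$, and in (b) also on the competitor's exponent $b$.*

If all suboptimal tasks are regular, *LC-classif* therefore satisfies

$$\mathbb E T_N^*=N-\sum_{k:\,\Delta_k>0}n_k^\star(N)+O(\log\log N),$$

and no polylogarithmic strategy does better by more than $O(\log\log N)$. Theorems 1 and 2 are proved in Appendices A and B.

### 3.3 Discussion

**Idea of the proof:** Both bounds are first-passage times of one process, the smallest log-likelihood ratio over the classifiers. With high probability, *LC-classif* abandons the task by the time this process reaches $\log N+O(\log\log N)$. A change of measure to many alternatives at once shows that a competitor cannot abandon it before the level $\log N-O(\log\log N)$. It remains to compute the mean passage time, a question of nonlinear renewal theory [15]. We answer it with a leave-one-out bound on the drift, which needs neither smoothness nor a unique best classifier.

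**Scope:** Theorem 2 is asymptotic, and we make no claim about the budgets of a few dozen trials used in the experiments of [1]. It does not cover irregular tasks or dependent samples. The algorithm optimizes exactly over $\mathcal A$, as does the empirical minimizer defined in [1]. We do not analyze an SVM substitute.

## 4 Results for specific tasks

### 4.1 The cost of overfitting

In the labelled model, let

$$\omega_k(n)=n\Big(\mathbb E\sup_A\hat P_{k,n}(A)-r_k\Big).$$

This is the expected number of training examples that the best-fitting classifier labels correctly, in excess of $nr_k$.

**Corollary 3** *In the labelled model, suppose that $0<r_k<r^*<1$. Put $\kappa_k=\mathrm{kl}(r_k,r^*)$ and $\lambda_k=\log\frac{r^*(1-r_k)}{r_k(1-r^*)}$. Then LC-classif satisfies*

$$\mathbb E T_{k,N}=\frac{\log N}{\kappa_k}+\frac{\lambda_k}{\kappa_k}\,\omega_k\Big(\Big\lceil\frac{\log N}{\kappa_k}\Big\rceil\Big)+O(\log\log N),$$

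*and every polylogarithmic strategy satisfies the corresponding lower bound.*

The next proposition gives the size of $\omega_k$ in three cases, with labels $Y\in\{-1,1\}$.

**Proposition 4** *In the labelled model, as $n\to\infty$:*

*(i) If the two classes of task $k$ are equally likely Gaussians with distinct means and a common nonsingular covariance, and the classifiers are all affine ones, then $\omega_k(n)=\Theta(n^{1/3})$. This holds in every fixed dimension.*

*(ii) If $X$ is uniform on $[-1,1]$, $\mathbb E[Y\mid X=x]=\mathrm{sign}(x)|x|^\beta$ with $\beta>0$, and the classifiers are $\mathrm{sign}(x-\theta)$ for $|\theta|\le1$, then $\omega_k(n)=\Theta(n^{\beta/(2\beta+1)})$.*

*(iii) If two optimal classifiers disagree with positive probability, then $\omega_k(n)=\Theta(\sqrt n)$.*

For a suboptimal Gaussian task as in (i), with $r^*<1$, the optimal waste is thus

$$\frac{\log N}{\mathrm{kl}(r_k,r^*)}+\Theta\big((\log N)^{1/3}\big).$$

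### 4.2 The benefit of shared idle samples

A shared-idle instance can be turned into a labelled one by letting a fair coin choose, in each round, between the task sample and the idle sample. The resulting accuracies are $\bar r_k=(1+r_k)/2$ and $\bar r^*=(1+r^*)/2$.

**Proposition 5** *In the shared-idle model, every regular suboptimal task has $\kappa_k\ge2\,\mathrm{kl}(\bar r_k,\bar r^*)$. Moreover, for each $\Delta\in(0,1/20]$, there is an instance with threshold classifiers and a regular task $k$ such that*

$$\Delta_k=\Delta,\qquad \Delta\le\kappa_k\le10\Delta,\qquad \mathrm{kl}(\bar r_k,\bar r^*)\le2\Delta^2 .$$

The factor 2 only reflects that the coin discards half of the samples. The example shows a much larger gain. *LC-classif* wastes at most $(1+o(1))\log N/\Delta$ trials on this task, while every polylogarithmic strategy for the labelled model wastes at least $(1-o(1))\log N/(2\Delta^2)$. The results of this section are proved in Appendix C.

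## 5 Conclusion

For independent samples and regular tasks, we have determined the optimal expected waste among polylogarithmic strategies up to $O(\log\log N)$. In the labelled model, the first term depends only on the optimal accuracies, and the second is set by how much the classifiers overfit the inferior task. Shared idle samples reduce the first term. We leave open a comparable expansion when $d$ grows with $N$, and the joint selection of tasks for several buttons.

## Appendix A: Proof of Theorem 1

Since $f>2$ on $[1,\infty)$, both $f(n)/n$ and $w(n)$ are nonincreasing. Fix a best task, denoted $*$. Let $G$ be the event that, for all $n\ge1$,

$$D_{j,n}\le w(n)\quad(0\le j\le K),\qquad \sup_A\Big[u\Big(\hat P_{*,n}(A),\frac{f(n)}n\Big)-\gamma P_0(A)\Big]\ge r^*.$$

For a given $n$, each of the first $K+1$ inequalities fails with probability at most $e^{-f(n)}$, by (2).

For the last inequality, take sets $A_l$ with $P_*(A_l)-\gamma P_0(A_l)\to r^*$. If it fails, then $u(\hat P_{*,n}(A_l),f(n)/n)<P_*(A_l)$ for all large $l$. For each $l$, this event has probability at most $e^{-f(n)}$ by Chernoff's bound. Fatou's lemma gives the same bound for the failure. Hence

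$$\mathbb P(G^c)\le(K+2)\sum_{n\ge1}\frac1{4KNn^2}\le\frac1N .$$

On $G$, each iteration of the loop satisfies

$$|\hat r_k-r_k|\le w(T_k)+\gamma w(t)\quad\text{for all }k,\qquad \max_jB_j\ge r^*-\gamma w(t).\tag{4}$$

The task $k$ that is presented satisfies

$$\max_jB_j\le\hat r_k+w(T_k)+2\gamma w(t).$$

For the leader, this is the rule in step 3. For the challenger, it follows from Pinsker's inequality $u(p,x)\le p+\sqrt{x/2}$. Combining it with (4) and $T_k\le t$ gives

$$\Delta_k\le2w(T_k)+4\gamma w(t)\le(2+4\gamma)\,w(T_k).$$

Finally, $n\,w(n)^2\le2C_0^2d+f(N)$ for $n\le N$. If $k$ is presented after the initial phase, applying these inequalities at its last presentation gives the stated bound. Otherwise $T_{k,N}\le m$.

The event $G^c$ adds at most 1 to the expected waste, so the strategy is polylogarithmic. ∎

## Appendix B: Proof of Theorem 2

Fix the regular task $k$, and drop its index from $P_k$, $X_{k,n}$, $D_{k,n}$, $Z_{k,n}$, $\Omega_k$, $\kappa_k$ and $\Delta_k$. Write

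$$p_A=P(A),\qquad \hat p_A=\hat P_{k,n}(A),\qquad \mu_A=\mathrm{kl}_+(p_A,q_A),\qquad L=\log N .$$

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $N$. We take $N$ large. We use the standard bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

### B.1 Reduction to a minimum of random walks

Let $\eta$ be given by regularity, and let $\mathcal A_k=\{A:\mu_A\le\kappa+\eta\}$. Since $\mathrm{kl}(p,q)\ge(1-p)\log\frac1{1-q}-\log2$, there is $\eta'>0$ such that

$$1-p\ge\Delta/2\ \text{ and }\ 1-\eta'<q<1\quad\Longrightarrow\quad\mathrm{kl}(p,q)>\kappa+\eta.\tag{5}$$

If $q_A<1$, then $1-p_A>\Delta$. Therefore $\eta\le p_A<q_A\le1-\eta'$ on $\mathcal A_k$. For $A\in\mathcal A_k$, define

$$\ell_A=\mathbf 1_A\log\frac{p_A}{q_A}+\mathbf 1_{A^c}\log\frac{1-p_A}{1-q_A},\qquad S_n(A)=\sum_{i\le n}\ell_A(X_i),\qquad V_n=\inf_{A\in\mathcal A_k}S_n(A).$$

The functions $\ell_A$ are uniformly bounded, so $V_n$ has bounded increments. Their means are $\mu_A$, and $S_n(A)-n\mu_A$ is a bounded multiple of $n(\hat p_A-p_A)$. Thus

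$$|V_n-n\kappa|\ \le\ \Xi_n:=\sup_{A\in\mathcal A_k}|S_n(A)-n\mu_A|\ \le\ CnD_n.\tag{6}$$

**Lemma 6** *There is $\varepsilon_0>0$ such that $D_n\le\varepsilon_0$ implies $V_n\le Z_n\le V_n+CnD_n^2$. Consequently,*

$$\Omega(n)=n\kappa-\mathbb EV_n+O(1)=O(\sqrt n).$$

*Proof.* By uniform continuity, choose $\varepsilon_0\le\Delta/2$ so that, on $[0,1]\times[\Delta,1-\eta']$, moving the first argument of $\mathrm{kl}$ by at most $\varepsilon_0$ changes its value by at most $\eta/3$. Suppose that $D_n\le\varepsilon_0$. Then $\hat p_A<q_A$ for all $A$.

The infimum of $\mathrm{kl}_+(\hat p_A,q_A)$ over $\mathcal A_k$ is at most $\kappa+\eta/3$. Outside $\mathcal A_k$, this quantity is at least $\kappa+2\eta/3$. This follows from the choice of $\varepsilon_0$ if $q_A\le1-\eta'$, from (5) if $1-\eta'<q_A<1$, and from the definition if $q_A\ge1$. So the infimum defining $Z_n$ may be restricted to $\mathcal A_k$. There,

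$$n\,\mathrm{kl}(\hat p_A,q_A)=S_n(A)+n\,\mathrm{kl}(\hat p_A,p_A),\qquad0\le\mathrm{kl}(\hat p_A,p_A)\le CD_n^2 .$$

This proves the first claim.

We always have $|V_n|\le Cn$, and evaluating at one fixed set of $\mathcal A_k$ gives $0\le Z_n\le Cn$. Both $\mathbb ED_n^2$ and $\mathbb P(D_n>\varepsilon_0)$ are $O(1/n)$. Hence $\mathbb EZ_n-\mathbb EV_n=O(1)$, and (6) gives the last bound. ∎

### B.2 The mean passage time

Let $n_0=\lceil L/\kappa\rceil$, $M=2n_0$ and $\tau(x)=\min\{n\ge1:V_n>x\}$. By (2), (6) and a union bound, there is an event $E_1$ of probability at least $1-L^{-2}$ on which

$$|V_n-n\kappa|\le C\sqrt{L\log L}\qquad\text{for all }n\le M.$$

We can therefore fix an integer $J=O(\sqrt{L\log L})$ such that, on $E_1$, we have $|\tau(x)-n_0|\le J$ whenever $|x-L|\le\sqrt L$. Define

$$\sigma(x)=\min\big\{\max\{\tau(x),\,n_0-J\},\ n_0+J\big\}.$$

This is a stopping time for $\mathcal F_n$, the filtration generated by $X_1,\dots,X_n$. It is at most $M$ and is nondecreasing in $x$. For the above values of $x$, it equals $\tau(x)$ on $E_1$.

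**Lemma 7** *Uniformly for $|x-L|\le\sqrt L$,*

$$\kappa\,\mathbb E\sigma(x)=x+\Omega(n_0)+O\big(\sqrt{\log L}\big).$$

*Proof.* Let $g_n=\mathbb E[V_{n+1}-V_n\mid\mathcal F_n]$. We first show that $\mathbb E|g_n-\kappa|\le C/\sqrt n$.

For each $A\in\mathcal A_k$ and $n\ge1$,

$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le S_n(A)+\mu_A\le\Big(1+\frac1n\Big)S_n(A)+\frac{\Xi_n}n .$$

Taking the infimum over $A$ and using (6) gives

$$g_n\le\frac{V_n+\Xi_n}{n}\le\kappa+\frac{2\,\Xi_n}{n}.$$

In the other direction, $S_{n+1}(A)/(n+1)$ is the average of its $n+1$ leave-one-out means. The infimum of an average is at least the average of the infima, so $\mathbb EV_{n+1}/(n+1)\ge\mathbb EV_n/n$. Hence

$$\mathbb Eg_n\ge\frac{\mathbb EV_n}{n}\ge\kappa-\frac{\mathbb E\,\Xi_n}{n}.$$

Since $|y|=2y^+-y$, these two bounds give

$$\mathbb E|g_n-\kappa|\le\frac{5\,\mathbb E\,\Xi_n}{n}\le\frac C{\sqrt n}.$$

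Now $V_n-\sum_{i<n}g_i$ is a martingale. Optional stopping at $\sigma=\sigma(x)$ and at $n_0$ yields

$$\big|\mathbb EV_\sigma-\mathbb EV_{n_0}-\kappa(\mathbb E\sigma-n_0)\big|\le\sum_{|i-n_0|\le J}\mathbb E|g_i-\kappa|=O\big(\sqrt{\log L}\big).$$

On $E_1$ we have $x<V_\sigma\le x+C$, and $|V_\sigma|\le CL$ always. So $\mathbb EV_\sigma=x+O(1)$. Lemma 6, applied at $n_0$, completes the proof. ∎

### B.3 LC-classif stops in time

**Lemma 8** *With probability $1-O(L^{-2})$, LC-classif satisfies $T_{k,N}\le\sigma(L+3\log L)$.*

*Proof.* Let $G'$ be the event that $D_{j,n}\le\min\{\varepsilon_0,\Delta_{\min}/5\}$ for all $0\le j\le K$ and all $n\ge m$. By (2), its complement has probability at most $Ce^{-c\sqrt L}$. We work on $G\cap G'\cap E_1$.

After the initial phase, each $\hat r_j$ is within $2\Delta_{\min}/5$ of $r_j$, so the leader $i$ is a best task. Task $k$ can then be presented only as the challenger. Suppose this happens when it has $n$ samples. By step 3 and (4),

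$$B_k>\hat r_i+w(T_i)+2\gamma w(t)\ge r^*+\gamma w(t).$$

Since $D_{0,t}\le w(t)$, some set $A$ satisfies $u(\hat p_A,f(n)/n)>q_A$. For this set, $q_A<1$ and $n\,\mathrm{kl}_+(\hat p_A,q_A)\le f(n)$. Therefore $Z_n\le f(n)$.

Now take $n=\sigma(L+3\log L)=\tau(L+3\log L)$. For large $N$ we have $m\le n\le M$, and Lemma 6 gives

$$Z_n\ge V_n>L+3\log L\ge f(M)\ge f(n).$$

So task $k$ is never presented again once it has $n$ samples. ∎

### B.4 No polylogarithmic strategy stops much earlier

We use two published results.

- *Packing* [16]. For any probability measure $\nu$, a subfamily of $\mathcal A$ whose pairwise distances $\nu(A\triangle A')$ exceed $\varepsilon\in(0,1)$ has at most $e(d+1)(2e/\varepsilon)^d$ members.
- *Relative deviations* (a consequence of [17, Theorem 5.1]). Suppose a class $\mathcal C$ has at most $s$ traces on any $2M$ points. Then, with probability at least $1-\delta$, every $F\in\mathcal C$ contains at most $2MP(F)+4\log(4s/\delta)$ of the points $X_1,\dots,X_M$.

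**Lemma 9** *For every polylogarithmic strategy there is $C_1>0$ such that, with probability $1-O(L^{-2})$, we have $T'_{k,N}\ge\sigma(L-C_1\log L)$.*

*Proof.* Write $T=T'_{k,N}$.

*Step 1: the alternatives.* Take a maximal $1/(2M)$-separated subfamily $\mathcal N\subset\mathcal A_k$ for $\nu=(P+P_0)/2$. Then $|\mathcal N|\le CL^d$, and every $A\in\mathcal A_k$ has a neighbour $A'\in\mathcal N$ with

$$P(A\triangle A')+P_0(A\triangle A')\le1/M.$$

For $A'\in\mathcal N$, define $\ell'_{A'}$ and $S'_n(A')$ like $\ell_{A'}$ and $S_n(A')$, with $q_{A'}+1/M$ in place of $q_{A'}$. The measure with density $\exp(-\ell'_{A'})$ with respect to $P$ is a probability measure, and it gives $A'$ the mass $q_{A'}+1/M$.

Let $\mathbb Q_{A'}$ be the law of the session when this measure replaces $P_k$. In that instance, task $k$ has score at least $r^*+1/M$. It is therefore the unique best task, and all other tasks have gap at least $1/M$. Since $M\le N/2$, Markov's inequality gives

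$$\mathbb Q_{A'}(T\le M)\le\frac{2b(1+LM)^b}{N}\le\frac{CL^{2b}}N .$$

The likelihood ratio of the observed history is $\exp(-S'_T(A'))$. Summing over $\mathcal N$, we obtain

$$\mathbb E\Big[\mathbf 1\{T\le M\}\sum_{A'\in\mathcal N}e^{-S'_T(A')}\Big]\le\frac{CL^{d+2b}}N.\tag{7}$$

*Step 2: approximation.* For a set $A$ and its neighbour $A'$, the parameters of $\ell_A$ and $\ell'_{A'}$ differ by at most $2/M$ and lie in $[\eta,1-\eta'/2]$. Hence

$$|\ell'_{A'}-\ell_A|\le C/M+C\,\mathbf 1_{A\triangle A'}.$$

By Sauer's lemma, symmetric differences of sets of $\mathcal A$ have at most $(2M+1)^{2d}$ traces on $2M$ points. Apply the relative deviation bound with $\delta=L^{-2}$. It gives a constant $C_2$ and an event $E_2$, of probability at least $1-L^{-2}$, on which

$$S'_n(A')\le S_n(A)+C_2\log L\qquad\text{for all }A\in\mathcal A_k\text{ and }n\le M.$$

*Step 3: change of measure.* Let $x=L-C_1\log L$ and $E=E_1\cap E_2\cap\{T<\sigma(x)\}$. On $E$ we have $T\le M$ and $V_T\le x$, where $V_0=0$. So some $A\in\mathcal A_k$ has $S_T(A)\le x+1$, and its neighbour satisfies

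$$e^{-S'_T(A')}\ge\frac{L^{C_1-C_2}}{eN}.$$

Comparing with (7) gives $\mathbb P(E)\le CL^{d+2b+C_2-C_1}$. It suffices to take $C_1=d+2b+C_2+2$. ∎

### B.5 End of the proof

Let $\sigma_+=\sigma(L+3\log L)$ and $\sigma_-=\sigma(L-C_1\log L)$. Then $\sigma_-\le\sigma_+$, and Lemma 7 gives

$$\mathbb E\sigma_\pm=n_k^\star(N)+O(\log L).$$

By Appendix A, $T_{k,N}\le CL$ on $G$, and $\mathbb P(G^c)\le1/N$. Lemmas 8 and 9 therefore give

$$\mathbb E(T_{k,N}-\sigma_+)^+\le CL\cdot O(L^{-2})+1=O(1),\qquad\mathbb E(\sigma_--T'_{k,N})^+\le M\cdot O(L^{-2})=O(1).$$

The second bound applies to *LC-classif* itself, which proves (a). Part (b) follows from

$$(T_{k,N}-T'_{k,N})^+\le(T_{k,N}-\sigma_+)^++(\sigma_+-\sigma_-)+(\sigma_--T'_{k,N})^+ .$$

For (c), fix $\alpha>0$. Whenever $N/L^\alpha\ge3$, run *LC-classif* with $f(n)-\alpha\log L$ in place of $f(n)$, also inside $w$. For the finitely many other budgets, run it unchanged.

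Appendix A applies to this variant with failure probability $L^\alpha/N$, so the variant is polylogarithmic. The proof of Lemma 8 shows that its count satisfies $T''_{k,N}\le\sigma(L+(3-\alpha)\log L)$ with probability $1-O(L^{-2})$. By Lemmas 7 and 9,

$$\mathbb E(T'_{k,N}-T''_{k,N})^+\ge\frac{\alpha-3-C_1}{\kappa}\log L-O\big(\sqrt{\log L}\big).$$

Taking $\alpha=3+C_1+2\kappa$ proves (c). ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Corollary 3

Let $\hat r=\sup_A\hat P_{k,n}(A)$. Then $|\hat r-r_k|\le D_{k,n}$ and $Z_{k,n}=n\,\mathrm{kl}_+(\hat r,r^*)$. If $D_{k,n}\le\Delta_k/2$, then

$$Z_{k,n}=n\kappa_k-\lambda_k\,n(\hat r-r_k)+n\,\mathrm{kl}(\hat r,r_k),$$

and the last term lies between $0$ and $CnD_{k,n}^2$. The complementary event has probability $O(1/n)$, and all terms are $O(n)$ on it. Hence $\Omega_k(n)=\lambda_k\omega_k(n)+O(1)$. The task is regular by (3), so Theorem 2 applies. ∎

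### C.2 Proof of Proposition 4

The argument uses the localization of [13]. As noted in Section 2.1, we may work with all real parameter values. Write $P=P_k$, let $A^*$ be optimal, and put $\xi_A=n(\hat P_{k,n}(A)-\hat P_{k,n}(A^*))$. Then $\omega_k(n)=\mathbb E\sup_A\xi_A$.

*A lower bound.* Suppose that $v=\mathrm{Var}\,\xi_A\ge1$. The centered summands of $\xi_A$ are bounded by 2, so its fourth central moment is at most $3v^2+4v\le7v^2$. Hölder's inequality gives $\mathbb E|\xi_A-\mathbb E\xi_A|\ge\sqrt{v/7}$. Therefore

$$\omega_k(n)\ge\mathbb E\,\xi_A^+\ge\tfrac12\sqrt{v/7}-n\big(r_k-P(A)\big).\tag{8}$$

Taking $A$ to be a second optimal classifier proves the lower bound in (iii). The upper bound in (iii) follows from (2).

*A general criterion.* Suppose that a function $\rho:\mathcal A\to[0,\infty)$ satisfies the following conditions.

1. For all $A$, we have $r_k-P(A)\ge c\,\rho(A)^{1+\beta}$.
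2. For each $s>0$, the sets $A\triangle A^*$ with $\rho(A)\le s$ all lie in one set of probability at most $Cs$.
3. For each small $s>0$, some $A$ has $P(A\triangle A^*)\ge cs$ and $r_k-P(A)\le Cs^{1+\beta}$.

We claim that $\omega_k(n)=\Theta(n^{\beta/(2\beta+1)})$.

Let $W(s)=\sup_{\rho(A)\le s}|\xi_A-\mathbb E\xi_A|$. For a VC-subgraph class with envelope $F$, the supremum of the absolute centered sums of $n$ samples has second moment at most $Cn\int F^2dP$, where $C$ depends only on the VC index [18, Theorems 2.6.7 and 2.14.1]. Condition 2 thus gives $\mathbb EW(s)^2\le Cns$.

Put $s_j=2^jn^{-1/(2\beta+1)}$. By condition 1 and the inequality $(y-z)^+\le y^2/(4z)$ for $z>0$,

$$\omega_k(n)\le\mathbb EW(s_0)+\sum_{j\ge1}\mathbb E\big(W(s_j)-cn\,s_{j-1}^{1+\beta}\big)^+\le C\sqrt{ns_0}+C\sum_{j\ge1}s_j^{-\beta}\le Cn^{\beta/(2\beta+1)}.$$

For the lower bound, use condition 3 with $s=\varepsilon s_0$. The variance of $\xi_A$ is at least $cns/2$ for large $n$, and it tends to infinity. So (8) gives

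$$\omega_k(n)\ge\big(c'\sqrt\varepsilon-C\varepsilon^{1+\beta}\big)\,n^{\beta/(2\beta+1)},$$

with $c'>0$ independent of $\varepsilon$. A small fixed $\varepsilon$ proves the claim.

*Case (ii).* Take $\rho=|\theta|$. The loss in accuracy is $|\theta|^{1+\beta}/(2+2\beta)$. The disagreement region is the interval between $0$ and $\theta$, which has probability $|\theta|/2$. All three conditions hold.

*Case (i).* After an affine change of coordinates, $X$ given $Y$ has law $N(Yae_1,I)$ with $a>0$. Write the classifiers as $\mathrm{sign}(\theta_0+\langle\theta',x\rangle)$, where $\theta=(\theta_0,\theta')$ is a unit vector. Let $\theta^*=(0,e_1)$ and $\rho=\|\theta-\theta^*\|$.

For $\theta'\ne0$, let $\psi$ be the angle between $\theta'$ and $e_1$, and let $z=\theta_0/\|\theta'\|$. With $\Phi$ the standard normal distribution function, the accuracy is

$$\tfrac12\Phi(a\cos\psi+z)+\tfrac12\Phi(a\cos\psi-z).$$

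It extends continuously to $\theta'=0$ with value $1/2$. Its unique maximizer is the Bayes rule $\theta^*$. Near $\theta^*$, it equals

$$\Phi(a)-\tfrac12a\,\Phi'(a)(\psi^2+z^2)(1+o(1)),$$

and $\psi^2+z^2\sim\rho^2$. Compactness of the sphere now gives condition 1 with $\beta=1$.

If $\rho\le s\le1/2$, disagreement with $\theta^*$ at $x$ implies $|x_1|\le s\sqrt{1+\|x\|^2}$, and hence $|x_1|\le2s\sqrt{1+\sum_{i\ge2}x_i^2}$. The first coordinate has a bounded density and is independent of the others, so this region has probability at most $Cs$. For $s>1/2$, condition 2 is trivial.

The classifier $\mathrm{sign}(x_1-s)$ gives condition 3. ∎

### C.3 Proof of Proposition 5

Take $A$ with $q_A<1$, and put $y=1-P_0(A)$. By joint convexity of $\mathrm{kl}$, and since $\mathrm{kl}(y,y)=0$,

$$\tfrac12\,\mathrm{kl}\big(P_k(A),q_A\big)\ge\mathrm{kl}\Big(\frac{P_k(A)+y}2,\frac{q_A+y}2\Big)\ge\mathrm{kl}(\bar r_k,\bar r^*).$$

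The last step holds because the first argument is at most $\bar r_k$ and the second equals $\bar r^*$. Taking the infimum over $A$ proves the first claim.

For the example, let $\mathcal A$ consist of the half-lines $[s,\infty)$ with $s$ rational. Let $P_0$, $P_1$ and $P_2$ be uniform on $[0,1]$, $[\frac12,1]$ and $[\frac12+\Delta,1]$ respectively. Then $r_1=\frac12$ and $r^*=r_2=\frac12+\Delta$.

The condition $q_A<1$ means $s>\frac12+\Delta$, and every $s>1$ gives the same probabilities as $s=1$. For $s\le 1$ and $x=2s-1$, we have $1-P_1(A)=x$ and $1-q_A=x/2-\Delta$. Hence

$$\kappa_1=\inf_{2\Delta<x\le1}\mathrm{kl}\big(x,\ x/2-\Delta\big).$$

The inequality $\mathrm{kl}(x,y)\ge(x-y)^2/(2x)$ for $x>y$ gives

$$\kappa_1\ge\inf_x\frac{(x/2+\Delta)^2}{2x}\ge\Delta.$$

Taking $x=4\Delta$ gives $\kappa_1\le9\Delta/(1-\Delta)\le10\Delta<\log2$. So task 1 is regular by (3). Finally,

$$\mathrm{kl}(\bar r_1,\bar r^*)=\mathrm{kl}\Big(\frac34,\frac34+\frac\Delta2\Big)\le\frac{\Delta^2/4}{0.775\times0.225}\le2\Delta^2 .\qquad∎$$
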